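# Every Choice of Centres Is Rate Optimal: Rigidity of Gaussian RBF Neural Networks for Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Radial basis function networks are commonly built by centring a node at each observation, ranking the nodes and regressing on the first $m$. We show that, for Gaussian nodes with a common width, the ranking matters only up to a constant factor in $m$. Let $m$ be at least a small power of the sample size. With probability tending to one, the nodes at *every* set of $m$ observations span a space that lies, up to negligible error, between two polynomial spaces of dimension proportional to $m$. No mixing condition is needed. Hence every selection rule, followed by least squares, attains the minimax rate with no logarithmic loss and no tuning of the width. With one regressor, the chi-square calibration of the associated specification test survives any selection of the centres. With two or more it can fail, and sample splitting restores it.

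*Keywords:* Neural Networks, Radial Basis Functions, Minimax Rates, Post-Selection Inference.

## 1 Introduction

A series estimator regresses on functions fixed in advance. A radial basis function (RBF) network lets the data choose them. With $T$ observations on $d$ regressors, the usual construction puts a candidate node at each observation and retains $m$ of them. They may be chosen by forward selection (Chen, Cowan and Grant, 1991; Orr, 1995), by individual fit (Blake and Kapetanios, 2003) or by boosting (Kapetanios and Blake, 2007). The width is typically set by a rule of thumb and does not shrink with $T$.

Kapetanios and Blake (2007) regard this freedom of choice as the main advantage of the method, and ask whether the theory of series estimators and tests extends to it. For boosting with dependent data they allow $m=O(\ln T)$ nodes. They obtain a logarithmic rate of convergence and power against logarithmically small alternatives. The general theory of greedy regression allows far more nodes (Barron, Cohen, Dahmen and DeVore, 2008; Sancetta, 2016). However, it charges $m\ln T/T$ for the search, and it bounds the bias through the size of the coefficients, which is very large for wide Gaussians. It does not tell us what selection gains, what it really costs, or whether a test may ignore it.

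This paper answers these questions with one structural result. Theorem 1 shows that any $m$ observed centres reproduce all polynomials of degree $cm^{1/d}$, and produce essentially nothing beyond degree $Cm^{1/d}$. This holds for all subsets at once, including tight clusters and subsets chosen by an adversary. Selection therefore gains at most a constant factor in the number of nodes, and costs at most a constant factor in variance. Every rule is minimax optimal (Theorem 2). For testing, constants matter, and the answer depends on the dimension. If $d=1$, even unrestricted optimisation over centres in the sample range leaves the limiting null distribution unchanged (Theorem 3). For every $d\ge2$ this is false (Theorem 4).

Links between Gaussians and polynomials are well known. Driscoll and Fornberg (2002) and Schaback (2005) fix the centres and let the width diverge. At a fixed width, Yarotsky (2013) proves convergence of univariate interpolation of analytic functions at arbitrary points. Karvonen and Oates (2026) bound the error of Gaussian interpolation for arbitrary points if $d=1$, and for sets containing a Cartesian grid if $d\ge2$. They remark that generic point sets appear difficult. The closest statistical result is that of Lin and Reimherr (2025), who obtain minimax rates at a fixed width for independent data, using all $T$ centres and spectral regularisation. To our knowledge, the two-sided comparison for all subsets and the dichotomy for tests are new.

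Section 2 describes the estimators. Section 3 gives the structural theorem and the estimation rates, and Section 4 treats testing. Section 5 concludes. All proofs are in the Appendix.

## 2 Setup

The observations satisfy

$$y_t=\mu(x_t)+\epsilon_t,\qquad x_t\in\mathbb R^d,\quad t=1,\dots,T. \tag{1}$$

We estimate $\mu$ on $\Omega=[-1,1]^d$. The regressors may be unbounded, and observations outside $\Omega$ are trimmed. Let $\lambda$ be the uniform probability measure on $\Omega$. Write $\|\cdot\|$ for the norm of $L^2(\lambda)$ and $\|\cdot\|_\infty$ for the supremum norm on $\Omega$. Put

$$\langle f,h\rangle_T=T^{-1}\sum_{t=1}^T 1\{x_t\in\Omega\}f(x_t)h(x_t),\qquad \|f\|_T^2=\langle f,f\rangle_T,$$

and use the same notation for sequences such as $y_t$ and $\epsilon_t$. Let $\mathcal P_k$ be the polynomials of total degree at most $k$, let $K_k=\dim\mathcal P_k$, and let $\mathcal E_k(f)=\min_{p\in\mathcal P_k}\|f-p\|$.

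The candidate centres are $X_T=\{x_1,\dots,x_T\}\cap\Omega$. For a finite set $S\subset\Omega$ and a width $\sigma>0$, define

$$\psi(x,z,\sigma)=\exp(-|x-z|^2/\sigma^2),\qquad V(S,\sigma)=\operatorname{span}\{\psi(\cdot,z,\sigma):z\in S\}.$$

Throughout, $m=|S|$ and $n=m^{1/d}$. The estimator $\hat\mu_{S,\sigma}$ minimises $\|y-f\|_T$ over $f\in V(S,\sigma)$. The number of nodes can be chosen as follows, where $q$ is the lag in Assumption 1 below.

**Algorithm 1** *(RBF regression with an arbitrary selection rule)*

1. Put $T_1=\lfloor T/2\rfloor$ and $\bar m=\lfloor T^{1/2}/\ln T\rfloor$.
2. For each power of two $m\le\bar m$, apply any rule to the first $T_1$ observations to choose $m$ points of $X_{T_1}$ and a width $\sigma\ge1/\ln T$.
3. Fit each of these networks by least squares on the first $T_1$ observations.
4. Return the fit with the smallest sum of squared errors over those $t\in(T_1+q,T]$ with $x_t\in\Omega$.

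**Remark 1** Step 2 covers the rankings mentioned in the Introduction and best subset selection. Data-based widths, such as $\sigma=2\max_t|x_t-x_{t-1}|$, are allowed.

**Remark 2** The least squares step is essential. Suppose $\sigma$ is fixed and the boosting coefficients are used without refitting. Each step lowers the residual variance by at least a constant times its squared coefficient, so the absolute coefficients sum to $O_p(m^{1/2})$. By (5) below, for $m\le T$ the fit is then within $O_p(1/T)$ of a polynomial of degree $2\lceil\ln T\rceil$. Its worst-case error over a Sobolev ball decays only logarithmically.

## 3 Theoretical Results

Let $(\mathcal F_t)_{t\in\mathbb Z}$ be a filtration to which $(x_t)$ is adapted.

**Assumption 1** There are an integer $q\ge1$ and a constant $A\ge1$ such that: (i) the law of $x_t$ given $\mathcal F_{t-q}$, restricted to $\Omega$, has a $\lambda$-density $\pi_t\le A$; (ii) $\Pr(x_t\in\Omega,\ |x_t-x_r|\le\delta)\le A\delta$ for all $r<t$ and $\delta>0$.

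**Assumption 2** There are random variables $0\le\kappa_t\le\inf_\Omega\pi_t$ such that $T^{-1}\sum_{t=1}^T\kappa_t$ converges in probability to a constant $\kappa>0$.

**Assumption 3** $\|\mu\|<\infty$. The error $\epsilon_t$ is $\mathcal F_{t+1}$-measurable, with $E(\epsilon_t|\mathcal F_t)=0$ and $E(\epsilon_t^2|\mathcal F_t)\le v^2$.

**Remark 3** Consider a stationary ergodic autoregression with $x_t=(y_{t-1},\dots,y_{t-d})$ and locally bounded $\mu$. Let the innovations be i.i.d. with mean zero, finite variance and a bounded, continuous, positive density. Then the assumptions hold with $q=d$: the density $\pi_t$ is proportional to a product of innovation densities, and Assumption 2 follows from the ergodic theorem. No rate of mixing is involved.

Fix $\gamma>0$. Call $(S,\sigma)$ *admissible* if $S\subset X_T$ and

$$\min(1,\sigma^2)\,n\ge T^\gamma. \tag{2}$$

For a fixed width, this only asks that $m$ be at least a small power of $T$.

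**Theorem 1** *Let Assumption 1 hold. There are constants $0<c<C$, depending only on $d,q,\gamma$, and events $G_T$ of probability $1-O(1/T)$ with the following property. For large $T$, on $G_T$, for all admissible $(S,\sigma)$ simultaneously:*

*(i) for every $p\in\mathcal P_{cn}$ there is $f\in V(S,\sigma)$ with $\|p-f\|_\infty\le T^{-cn}\|p\|$;*

*(ii) for every $f\in V(S,\sigma)$ there is $p\in\mathcal P_{Cn}$ with $\|f-p\|_\infty\le T^{-cn}\|f\|$;*

*(iii) every $f=\sum_{z\in S}c_z\psi(\cdot,z,\sigma)$ satisfies $\sum_z|c_z|\le(\sigma^2n)^{Cn}\|f\|$.*

**Remark 4** Take two admissible pairs with $|S'|\ge(C/c)^d|S|$. Then every $f\in V(S,\sigma)$ is within $3T^{-cn}\|f\|$ of $V(S',\sigma')$. Thus the worst $(C/c)^dm$ centres approximate every function as well as the best $m$ centres do, up to a negligible error. Networks whose nodes have different widths behave quite differently (Hangelbroek and Ron, 2010).

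**Remark 5** For $d\ge2$ it matters that the candidates are observations and not grid points. Nodes centred on the first coordinate axis are even in the second coordinate, so no number of them satisfies (i).

Condition (2) lets the width shrink almost as fast as $m^{-1/(2d)}$. That threshold is sharp, since below it part (i) can fail even for $p=1$.

**Proposition 1** *For large $T$ the following holds on $G_T$. If $\sigma^2n\le T^{-\gamma}$ and $S\subset X_T\cap(10\sqrt d)^{-1}\Omega$, then every $f\in V(S,\sigma)$ satisfies $|f(x)|\le e^{-1/(10\sigma^2)}\|f\|$ for $|x|\ge1/2$.*

Part (i) of Theorem 1 controls the bias of every selection rule. Part (ii) places all the competing models near one fixed space of dimension $O(m)$, and so controls the variance.

**Theorem 2** *Let Assumptions 1–3 hold.*

*(i) Let $m=m_T$ satisfy $m^2\ln T/T\to0$. Taking the supremum over all admissible pairs with $|S|=m$,*

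$$\sup_{S,\sigma}\|\hat\mu_{S,\sigma}-\mu\|=O_p\big(\mathcal E_{cn}(\mu)+(m/T)^{1/2}\big).$$

*For large $T$, on $G_T$, every such pair also has $\|\hat\mu_{S,\sigma}-\mu\|\ge\mathcal E_{Cn}(\mu)-T^{-cn}\|\mu\|$.*

*(ii) Let $\mu$ belong to the Sobolev space $H^s(\Omega)$ for some unknown $s>d/2$. Whatever rule is used in Step 2, the output $\hat\mu$ of Algorithm 1 satisfies*

$$\|\hat\mu-\mu\|=O_p\big(T^{-s/(2s+d)}\big).$$

**Remark 6** The bounds are uniform over Sobolev balls and over processes that satisfy the assumptions uniformly. The rate in (ii) is the minimax rate for independent data (Stone, 1982), which the assumptions include. Only two moments of $\epsilon_t$ are used, although the search may range over all subsets of size $m$.

## 4 Application to Nonparametric Specification Testing

Let $\hat u_t$ be the residuals of a parametric model for $\mu$. For a function space $W$, let $Q(W)$ be the explained sum of squares in the trimmed regression of $\hat u_t$ on $W$. Thus

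$$Q(W)^{1/2}=\sup\{T^{1/2}\langle\hat u,f\rangle_T:f\in W,\ \|f\|_T\le1\}. \tag{3}$$

Treating $Q/v^2$ as $\chi^2_m$ amounts, for large $m$, to treating

$$Z(S,\sigma)=\frac{Q(V(S,\sigma))-mv^2}{v^2\sqrt{2m}}$$

as standard normal. For nonrandom bases this type of calibration is classical (Hong and White, 1995; Guay and Guerre, 2006). Kapetanios and Blake (2007) carry it over to ranked nodes by checking conditions designed for a nonrandom basis. Their argument does not account for the dependence of the ranking on the residuals. In general such dependence matters: with a fixed number of estimated hidden units, the likelihood ratio converges to the supremum of a squared Gaussian process (Rynkiewicz, 2010).

**Assumption 4** (i) $E(\epsilon_t^2|\mathcal F_t)=v^2>0$ and $E(\epsilon_t^4|\mathcal F_t)\le A$. (ii) The average $\bar\pi_T=T^{-1}\sum_{t=1}^T\pi_t$ satisfies $\|\bar\pi_T-\pi\|_\infty=O_p(T^{-1/6})$ for a nonrandom function $\pi$. (iii) $m$ is nonrandom, $n\ge T^{2\gamma}$ and $m^3\ln T/T\to0$.

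**Assumption 5** $\hat u_t=\epsilon_t+\Delta_T(x_t)+\vartheta_T'\omega(x_t)+r_t$. Here $\Delta_T$ is nonrandom with $T\|\Delta_T\|^2=O(m^{1/2})$, $\omega$ is a fixed finite vector of functions in $L^2(\lambda)$, $\vartheta_T=O_p(T^{-1/2})$ and $T\|r\|_T^2=o_p(1)$.

Assumption 5 is the usual expansion for a smooth model with a root-$T$ consistent estimator. The null hypothesis is $\Delta_T=0$. Any estimator $\hat v^2=v^2+o_p(m^{-1/2})$ may replace $v^2$ below. Fix $\sigma_0>0$ and put

$$\Xi_k=\frac{T\{\kappa\|\Delta_T\|^2-2A\,\mathcal E_k(\Delta_T)^2\}}{v^2\sqrt{2m}}.$$

**Theorem 3** *Let $d=1$ and let Assumptions 1–5 hold. Let $S$ range over all sets of $m$ distinct points of $[-1,1]$, observed or not, and let $\sigma$ range over $[\sigma_0,\infty)$. There are random variables $\zeta_T\to_d N(0,1)$ such that, under the null,*

$$\sup_{S,\sigma}|Z(S,\sigma)-\zeta_T|\to_p0.$$

*In general, $\inf_{S,\sigma}Z(S,\sigma)\ge\zeta_T+\Xi_{m/2}-o_p(1)$.*

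A network with $2m+1$ free parameters is thus calibrated with $m$ degrees of freedom, however its centres and width are estimated. This is a Wilks phenomenon in the sense of Fan, Zhang and Zhang (2001). It is special to one dimension.

**Theorem 4** *Let $d\ge2$.*

*(i) Let $x_t$ be i.i.d. uniform on $\Omega$, and let $\hat u_t=\epsilon_t$ be i.i.d. $N(0,1)$ and independent of the regressors. For every $z_0\in\mathbb R$ and $\delta>0$ there is a sequence $m$, satisfying Assumption 4(iii) for some $\gamma>0$, such that*

$$\liminf_{T\to\infty}\Pr\Big(\max_{S\subset X_T,\,|S|=m}Z(S,1)>z_0\Big)\ge1-\delta.$$

*(ii) Let Assumptions 1–5 hold. Let the $m$ centres be taken from the regressors in $\Omega$ of an earlier stretch of $T$ observations, and let $\sigma\ge\sigma_0$. Suppose that this stretch and $(S,\sigma)$ are $\mathcal F_{1-q}$-measurable. Then there are $\zeta_T\to_dN(0,1)$ such that $Z(S,\sigma)=\zeta_T+o_p(1)$ under the null, and $Z(S,\sigma)\ge\zeta_T+\Xi_{cn}-o_p(1)$ in general.*

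**Remark 7** Let $s>5d/4$ and $m\asymp T^{2d/(4s+d)}$. Suppose $\Delta_T$ stays in a ball of $H^s(\Omega)$ and $\|\Delta_T\|=LT^{-2s/(4s+d)}$. The drift in Theorems 3 and 4(ii) is then at least $c'L^2-C'$, so the asymptotic power tends to one as $L\to\infty$. This is the optimal rate of testing for known $s$ (Guerre and Lavergne, 2002), and every selection rule attains it.

## 5 Conclusions

A Gaussian network with a common, slowly varying width and observed centres is a polynomial series estimator, up to a constant factor in its dimension. Popular selection rules are therefore rate optimal, and so is every other rule. Selection can be ignored in specification tests with one regressor, but not in general with several.

The results have limits. They concern exact least squares, and the node basis is very ill conditioned, so computation needs a stable basis or extended precision. Theorem 4(i) concerns best subset selection. It does not decide whether the boosting ranking itself distorts the size of the test when $d\ge2$. Other radial functions, and tests with data-driven $m$, are not treated.

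## A Proofs

Unnumbered constants may change from line to line, except in the expressions $\mathcal P_{cn}$, $\mathcal P_{Cn}$ and $T^{-cn}$ of Theorem 1. For an integer $k\ge1$ and $p\in\mathcal P_k$, the Legendre expansion and Markov's polynomial inequality give

$$\|p\|_\infty\le(k+1)^d\|p\|,\qquad\|\partial^\alpha p\|_\infty\le k^{2|\alpha|}\|p\|_\infty. \tag{4}$$

Hence the absolute monomial coefficients of $p$ sum to at most $(k+1)^dk^{2k}\|p\|_\infty$.

For $a\ge0$, the first $j$ terms of the series for $e^{-a}$ leave an error of at most $a^j/j!$. So, for $z\in\Omega$,

$$\psi(\cdot,z,\sigma)\text{ is uniformly within }\eta_j=\Big(\frac{4de}{\sigma^2j}\Big)^j\text{ of }\mathcal P_{2j}. \tag{5}$$

Finally, $e^{-y^2/\sigma^2}$ is the characteristic function of $N(0,2/\sigma^2)$. Hence the $r$th derivative of $\psi$ in any unit direction is at most $(2r/\sigma^2)^{r/2}$ in absolute value.

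### A.1 Lemmas

The first lemma is a Remez inequality for smooth functions, of the kind studied by Yomdin (2014). The reduction to a ray is due to Brudnyi and Ganzburg (1973).

**Lemma 1** *Let $f$ be smooth, with $|f|\le\delta$ on a compact set $\Gamma\subset\Omega$ of measure $\lambda(\Gamma)\ge\nu>0$. Let its derivatives of order $r\ge1$ in unit directions be bounded by $B$ on $\Omega$. Then*

$$\|f\|_\infty\le(2ed/\nu)^{r-1}\delta+(2\sqrt d)^rB/r!.$$

**Proof of Lemma 1.** Fix $x\in\Omega$ and use polar coordinates about $x$. Some ray meets $\Omega$ in a segment of length $L\in(0,2\sqrt d]$ on which $\int1_\Gamma\,y^{d-1}dy\ge\nu L^d/d$. On this segment $\Gamma$ has length at least $\nu L/d$. For $r\ge2$ it therefore contains $r$ points with consecutive gaps of at least $h=\nu L/(d(r-1))$.

Interpolate $f$ at these points and evaluate at $x$. The absolute Lagrange weights sum to at most

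$$\sum_{i=0}^{r-1}\frac{(L/h)^{r-1}}{i!\,(r-1-i)!}\le(2ed/\nu)^{r-1}.$$

The remainder is at most $L^rB/r!$. For $r=1$, use a single point. ∎

The next lemma says that no large set of observations lies in a thin polynomial sublevel set. Its proof combines Fekete points with the sample compression argument of learning theory (Floyd and Warmuth, 1995).

**Lemma 2** *Under Assumption 1 there is an event $G_T$ of probability $1-O(1/T)$ on which the following hold. The observations in $\Omega$ are more than $T^{-3}$ apart. For every integer $k\ge0$, every $S\subset X_T$ with $|S|\ge2qK_k$ and every $p\in\mathcal P_k$,*

$$\lambda\{x\in\Omega:|p(x)|\le K_k\max_S|p|\}\ge T^{-3}.$$

**Proof of Lemma 2.** By Assumption 1(ii), separation fails with probability at most $A/T$.

Write $K=K_k$. A set $B$ of $K$ points is unisolvent if its Vandermonde determinant for $\mathcal P_k$ is nonzero. In that case let $\ell_b$, $b\in B$, be its Lagrange basis, and put

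$$\Gamma_B=\{x\in\Omega:|\ell_b(x)|\le1\text{ for all }b\in B\}.$$

Call a $2K$-tuple in $\Omega$ *bad* in either of two cases:

- some $K$ of its points are not unisolvent;
- some $K$ of its points form a set $B$ such that $\lambda(\Gamma_B)<T^{-3}$ and $\Gamma_B$ contains the other $K$ points.

The first case has measure zero. By Fubini's theorem, the bad tuples have $\lambda^{2K}$-measure at most $4^KT^{-3K}$.

For $2K$ dates at least $q$ apart, successive conditioning shows that the joint law of the regressors, restricted to $\Omega^{2K}$, is at most $A^{2K}\lambda^{2K}$. There are at most $T^{2K}$ such choices of dates. So the probability that one of them gives a bad tuple is at most $(4A^2/T)^K$. The sum over $k$ is $O(1/T)$. Let $G_T$ be the event that separation holds and no such tuple is bad.

A set $S$ as in the statement contains $2K$ points whose dates are congruent modulo $q$. Among them choose $B$ to maximise the absolute Vandermonde determinant. By Cramer's rule, $\Gamma_B$ contains all $2K$ points. Hence $\lambda(\Gamma_B)\ge T^{-3}$. On $\Gamma_B$ we have $|p|=|\sum_bp(b)\ell_b|\le K\max_S|p|$. ∎

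Because Lemma 2 holds for subsets of all sizes, it yields interpolation of low degree.

**Lemma 3** *There is $C_0=C_0(d,q)$ such that the following holds on $G_T$ for $T\ge2ed$. For every $S\subset X_T$ and $z\in S$, some $L_z\in\mathcal P_{C_0n}$ equals one at $z$, vanishes on $S\setminus\{z\}$ and satisfies $\|L_z\|_\infty\le T^{6C_0n}$.*

**Proof of Lemma 3.** We build $L_z$ as a product. Start with $R=S\setminus\{z\}$. While $|R|\ge2qK_1$, let $k\ge1$ be the largest integer with $2qK_k\le|R|$. Lemmas 1 and 2, with $r=k+1$, give

$$\|p\|_\infty\le K_kT^{4k}\max_R|p|,\qquad p\in\mathcal P_k.$$

In particular, $R$ contains a unisolvent set. Choose one, $B$, of maximal absolute determinant. Its Lagrange polynomials are bounded by one on $R$, so $\|\ell_b\|_\infty\le K_kT^{4k}$.

Since $\sum_b\ell_b\equiv1$, some $b$ has $|\ell_b(z)|\ge1/K_k$. The factor $\ell_b/\ell_b(z)$ equals one at $z$, has norm at most $K_k^2T^{4k}\le T^{6k}$, and vanishes at $K_k-1$ points of $R$. Delete these points from $R$ and repeat.

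As $K_{k+1}\le(d+1)K_k$, each step deletes at least a fraction $1/(4q(d+1))$ of $R$. As $K_k\ge(k/d)^d$, its degree satisfies $k\le d|R|^{1/d}$. The degrees are thus dominated by a geometric series with sum $O(n)$.

Fewer than $2qK_1$ points $z'$ remain at the end. For each, use the linear factor $(x-z')\cdot(z-z')/|z-z'|^2$, whose norm is at most $2\sqrt d\,T^3\le T^6$. ∎

**Lemma 4** *Put $g(z)=e^{-|z|^2/\sigma^2}$. For integers $N>D\ge1$ put*

$$H=N^{2d}\{N^4(1+\sigma^2)\}^De^{3d/\sigma^2}.$$

*(i) Let $u$ be a signed measure on $\Omega$ with total variation $|u|$, and let $U=\int\psi(\cdot,z,\sigma)\,du(z)$. For $p\in\mathcal P_D$,*

$$\Big|\int pg\,du\Big|\le e^{-d/\sigma^2}H\|p\|_\infty(\|U\|+|u|\eta_N).$$

*(ii) Let $S\subset\Omega$. Suppose each $z\in S$ has a polynomial $L_z\in\mathcal P_D$ that equals one at $z$, vanishes on $S\setminus\{z\}$ and has $\|L_z\|_\infty\le\Lambda$. If $m\Lambda H\eta_N\le1/2$, then every $f=\sum_{z\in S}c_z\psi(\cdot,z,\sigma)$ satisfies $\sum|c_z|\le2m\Lambda H\|f\|$.*

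**Proof of Lemma 4.** Let $F(x)=U(x)/g(x)=\int e^{2x\cdot z/\sigma^2}g(z)\,du(z)$. Then

$$\int z^\alpha g\,du=(\sigma^2/2)^{|\alpha|}\partial^\alpha F(0).$$

The Taylor polynomial $\tilde F$ of degree $N-1$ has the same derivatives at zero for $|\alpha|\le D$. It satisfies $\|F-\tilde F\|_\infty\le e^{2d/\sigma^2}|u|\eta_N$, and hence $\|\tilde F\|\le e^{2d/\sigma^2}(\|U\|+|u|\eta_N)$. By (4), $|\partial^\alpha\tilde F(0)|\le N^{2D+d}\|\tilde F\|$. The absolute coefficients of $p$ sum to at most $N^{2D+d}\|p\|_\infty$. This proves (i).

For (ii), take $u=\sum c_z\delta_z$ and $p=L_z$. Since $g\ge e^{-d/\sigma^2}$, we get $|c_z|\le\Lambda H(\|f\|+|u|\eta_N)$. Sum over $z$ and rearrange. ∎

The next two lemmas adapt standard arguments for series regression; compare Cohen, Davenport and Leviatan (2013) and Guay and Guerre (2006).

**Lemma 5** *Let Assumptions 1–3 hold. Let $W$ be a $j$-dimensional space with an $\mathcal F_{1-q}$-measurable basis. Suppose $\|f\|_\infty^2\le B\|f\|^2$ on $W$, where $j$ and $B$ are nonrandom and $B\ln T/T\to0$. Then, uniformly over $f\in W$ with $\|f\|=1$,*

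$$\|f\|_T^2=\int f^2\bar\pi_T\,d\lambda+O_p\big((B\ln T/T)^{1/2}\big),\qquad\langle\epsilon,f\rangle_T=O_p\big((j/T)^{1/2}\big).$$

*In particular, with probability tending to one, $\kappa\|f\|^2/2\le\|f\|_T^2\le2A\|f\|^2$ on $W$.*

**Proof of Lemma 5.** Let $\phi$ be the vector of an orthonormal basis, extended by zero outside $\Omega$. Then $|\phi|^2\le B$ and $j\le B$. Put

$$Y_t=\phi(x_t)\phi(x_t)'-\int\phi\phi'\pi_t\,d\lambda.$$

Along each residue class modulo $q$ these are martingale differences. They satisfy $\|Y_t\|_{op}\le B$ and $\|E(Y_t^2|\mathcal F_{t-q})\|_{op}\le AB$. The matrix Freedman inequality (Tropp, 2011, Theorem 1.2) gives, for each class,

$$\Pr\Big(\Big\|\sum Y_t\Big\|_{op}\ge a\Big)\le2j\exp\Big(-\frac{a^2/2}{TAB+Ba/3}\Big).$$

This proves the first claim. The second follows from $E|\langle\epsilon,\phi\rangle_T|^2\le Av^2j/T$. ∎

**Lemma 6** *Let Assumptions 1–5 hold. Let $W$ be as in Lemma 5, with $j=m+o(m^{1/2})$ and $B=O(m^2)$. Let $\phi$ be an $\mathcal F_{1-q}$-measurable basis that is orthonormal in $L^2(\pi\,d\lambda)$. Put $b=T^{1/2}\langle\epsilon,\phi\rangle_T$ and $\beta=\int\Delta_T\phi\,\pi\,d\lambda$. Then*

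$$Q(W)=|b|^2+T|\beta|^2+o_p(m^{1/2}),\qquad\frac{|b|^2-mv^2}{v^2\sqrt{2m}}\to_dN(0,1).$$

*Moreover, $|\beta|^2\ge\kappa\|\Delta_T\|^2-A\min_{f\in W}\|\Delta_T-f\|^2$.*

**Proof of Lemma 6.** We have $\kappa\le\pi\le A$, which gives the last claim. Rescale so that $v=1$, and extend $\phi$ by zero outside $\Omega$. By Lemma 5 and Assumption 4, the empirical Gram matrix of $\phi$ is $I+o_p(m^{-1/2})$ in operator norm. The same holds over any fixed fraction of the sample.

For nonrandom $f$,

$$\Big|\langle f,\phi\rangle_T-\int f\phi\,\pi\,d\lambda\Big|=o_p(m^{-1/2})\|f\|.$$

Indeed, $\langle f,\phi\rangle_T-\int f\phi\bar\pi_Td\lambda$ is a sum of $q$ martingales and has second moment $O(m^2/T)\|f\|^2$. By Bessel's inequality, replacing $\bar\pi_T$ by $\pi$ costs at most $C\|\bar\pi_T-\pi\|_\infty\|f\|$. Consequently

$$T^{1/2}\langle\hat u,\phi\rangle_T=b+T^{1/2}\beta+\Big(\int\phi\,\omega'\pi\,d\lambda\Big)T^{1/2}\vartheta_T+o_p(1).$$

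Now $|b|=O_p(m^{1/2})$, and $a'b=O_p(1)$ for bounded $\mathcal F_{1-q}$-measurable vectors $a$. Expanding the squared norm gives the expression for $Q(W)$.

For the limit law, put $\xi_t=\epsilon_t\phi(x_t)$ and $M_t=\sum_{1\le i\le t}\xi_i$, so that $b=T^{-1/2}M_T$. Conditionally on $\mathcal F_{t-q}$, for any $\mathcal F_{t-q}$-measurable vector $a$,

$$E|\xi_t|^2\le Cm,\quad E|\xi_t|^4\le Cm^3,\quad E(a'\xi_t)^2\le C|a|^2,\quad E(a'\xi_t)^4\le Cm^2|a|^4.$$

With $D_i=\xi_i'M_{i-q-1}$,

$$|M_t|^2=\sum_{i\le t}|\phi(x_i)|^2+2\sum_{i\le t}D_i+\sum_{i\le t}\big\{(\epsilon_i^2-1)|\phi(x_i)|^2+2\xi_i'(M_{i-1}-M_{i-q-1})\big\}.$$

Let $t/T$ have a positive limit. The first sum is $tm+o_p(Tm^{1/2})$. The second and third are martingales, with variances $O(T^2m)$ and $O(Tm^3)=o(T^2m)$. Hence $|M_t|^2=tm(1+o_p(1))$, and it suffices to show that $\sum_{t\le T}D_t/(T\sqrt{m/2})\to_dN(0,1)$.

Burkholder's inequality gives $E|M_t|^4\le CE(\sum_{i\le T}|\xi_i|^2)^2\le CT^2m^2$. So $\sum ED_t^4\le CT^3m^4=o(T^4m^2)$, which is Lyapunov's condition.

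The sum of conditional variances is $\sum_t(\phi(x_t)'M_{t-q-1})^2$. Split the dates into $J$ nearly equal blocks, and freeze $M_{t-q-1}$ at its first value in each block. This changes the square root of the sum by a variable with second moment at most $CT^2m/J$. By the Gram matrix and $|M_t|^2$ estimates, the frozen sum is $T^2m\{(1-1/J)/2+o_p(1)\}$. Letting $J\to\infty$ shows that the original sum is $T^2m\{1/2+o_p(1)\}$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) now applies. ∎

The last lemma is a deterministic and much sharper form of Theorem 1 in one dimension.

**Lemma 7** *Let $d=1$ and $k=\lceil\ln m\rceil$. There are $C$ and $m_0$, depending only on $\sigma_0$, such that the following hold for $V=V(S,\sigma)$, whenever $S\subset[-1,1]$, $m\ge m_0$ and $\sigma\ge\sigma_0$.*

*(i) Every $f\in V$ is within $C\|f\|/m$ of $\mathcal P_{m-1+k}$ in $L^2(\lambda)$.*

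*(ii) Every $p\in\mathcal P_{m-1-k}$ is within $C\|p\|/m$ of $V$ in $L^2(\lambda)$.*

*(iii) Every $f\in V$ is uniformly within $e^{-m}\|f\|$ of $\mathcal P_{3m}$.*

**Proof of Lemma 7.** Let $\bar z$ be the mean of the centres $z_1,\dots,z_m$. Put $w=\psi(\cdot,\bar z,\sigma)$ and $a_l=2(z_l-\bar z)/\sigma^2$. Then $V=wV_0$, where $V_0=\operatorname{span}\{e^{a_lx}\}$. Also $\sum a_l=0$ and $|a_l|\le R=4/\sigma_0^2$.

Write $\prod_l(1+a_l\zeta)=\sum_is_i\zeta^i$, so that $s_0=1$ and $s_1=0$. For complex $\zeta$ we have $|1+a_l\zeta|^2\le\exp(2a_l\operatorname{Re}\zeta+a_l^2|\zeta|^2)$. The product is therefore at most $\exp(mR^2|\zeta|^2/2)$ in modulus. Cauchy's estimate gives $|s_i|\le e^{1/2}(R\sqrt m)^i$.

Let $\mathcal Ju(x)=\int_{-1}^xu$. The orthonormal Legendre polynomials satisfy

$$\mathcal J\varphi_l=\frac{\varphi_{l+1}}{\sqrt{(2l+1)(2l+3)}}-\frac{\varphi_{l-1}}{\sqrt{4l^2-1}},\qquad l\ge1.$$

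So if $u\perp\mathcal P_{N-1}$ with $N\ge1$, then $\mathcal Ju\perp\mathcal P_{N-2}$, $\mathcal Ju(\pm1)=0$ and $\|\mathcal Ju\|\le2\|u\|/N$. Here $\mathcal P_{-1}=\{0\}$. For $i\le m\le N$ it follows that $\|\mathcal J^iu\|\le(2e/m)^i\|u\|$.

Every $F\in V_0$ is annihilated by $\prod_l(d/dx-a_l)$. Integrating this equation by parts against $\mathcal J^mu$ gives $\sum_is_i\int F\,\mathcal J^iu\,d\lambda=0$. Let $\delta_N$ be the distance from $F$ to $\mathcal P_{N-1}$. Taking the supremum over unit vectors $u\perp\mathcal P_{N-1}$, we obtain

$$\delta_N\le\sum_{i=2}^m\theta^i\delta_{N-i}\quad(N\ge m),\qquad\theta=Cm^{-1/2}.$$

For large $m$ we have $\theta\le1/2$. Then $\delta_m\le2\theta^2\|F\|$, and induction gives $\delta_N\le(2\theta)^{N-m+1}\|F\|$ for all $N\ge0$.

The bound on $\delta_m$ shows that every $F\in V_0$ is within $C\|F\|/m$ of $\mathcal P_{m-1}$. Both spaces have dimension $m$, so the projection from $V_0$ to $\mathcal P_{m-1}$ is bijective, and the same approximation holds in the other direction. The functions $w$ and $1/w$ are bounded by a constant. By Taylor expansion they are uniformly within $1/m$ of $\mathcal P_k$. This gives (i) and (ii).

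The Legendre coefficient of $F$ of degree $N$ is at most $\delta_N$ in absolute value, and $\|\varphi_N\|_\infty=\sqrt{2N+1}$. So, for large $m$, $F$ is uniformly within $e^{-2m}\|F\|$ of $\mathcal P_{2m}$, and $\|F\|_\infty\le Cm\|F\|$. Also $w$ is uniformly within $e^{-2m}$ of $\mathcal P_m$. Multiplying gives (iii). ∎

### A.2 Proofs of Theorems

**Proof of Theorem 1.** Work on $G_T$ with $T$ large, and put $\rho=\sigma^2n$. Admissibility gives $T^\gamma\le n\le m\le T\le\rho^{1/\gamma}$. Two consequences hold uniformly over admissible pairs. First, for any fixed $a>0$,

$$\eta_j\le\rho^{-j/2}\qquad\text{for all }j\ge an. \tag{6}$$

Second, since $\sigma^2\le\rho$ and $\sigma^{-2}=n/\rho$, there is $C_1=C_1(d,\gamma)$ such that

$$H\le\rho^{C_1D}e^n\qquad\text{whenever }N\le T^2. \tag{7}$$

*Part (iii).* Apply Lemma 4(ii) to the polynomials of Lemma 3, with $D=\lceil C_0n\rceil$ and $N=\lceil C_2n\rceil$. By (7), $2m\Lambda H\le\rho^{C_3n}$, where $C_3$ does not depend on $C_2$. Choose $C_2>\max(2C_3,C_0+1)$. Then (6) verifies the hypothesis of that lemma, and $\sum|c_z|\le\rho^{C_3n}\|f\|$.

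*Part (ii).* Apply (5) to each node with $j=\lceil2(C_3+1)n\rceil$. By (iii) and (6), $f$ is uniformly within $\rho^{-n}\|f\|$ of $\mathcal P_{2j}$.

*Part (i).* By the Hahn–Banach theorem, it suffices to bound $|\int p\,du|$ for signed measures $u$ on $\Omega$ that have $|u|=1$ and annihilate $V(S,\sigma)$. By the symmetry of $\psi$, the function $U$ of Lemma 4 then vanishes on $S$. We first show that $U$ is small on all of $\Omega$.

Let $k$ be the largest integer with $2q(2k+1)^d\le m$. Then $k\ge c_1n$ and $m\ge2qK_{2k}$. By (5), $U$ is uniformly within $\eta_k$ of a polynomial in $\mathcal P_{2k}$. That polynomial is at most $\eta_k$ in absolute value on $S$. By Lemma 2, it follows that $|U|\le(K_{2k}+1)\eta_k\le T\eta_k$ on a compact set of measure at least $T^{-3}$.

Apply Lemma 1 with $r=\lceil\gamma c_1n/20\rceil$. This gives

$$\|U\|_\infty\le T^{4r}\eta_k+\Big(\frac{8de^2}{\sigma^2r}\Big)^{r/2}\le\rho^{4r/\gamma-c_1n/2}+\rho^{-r/4}\le\rho^{-c_2n}$$

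for some $c_2>0$.

Now let $l=\lceil c_3n\rceil$ with $0<c_3<1/4$, and let $p\in\mathcal P_l$. The polynomial $h(z)=\sum_{i<l}(|z|^2/\sigma^2)^i/i!$ satisfies

$$\|h\|_\infty\le e^{d/\sigma^2},\qquad\|1-gh\|_\infty\le(d/\sigma^2)^l/l!\le\eta_l.$$

Apply Lemma 4(i) to $ph$, with $D=3l$ and $N=\lceil n\rceil$. By (6) and (7),

$$\Big|\int p\,du\Big|\le\|p\|_\infty\big\{\rho^{-l/2}+\rho^{3C_1l}e^n(\rho^{-c_2n}+\rho^{-n/2})\big\}.$$

For $c_3$ small enough, (4) bounds the right side by $\rho^{-c_4n}\|p\|$ with $c_4>0$. Since $\rho\ge T^\gamma$, the theorem follows. ∎

**Proof of Proposition 1.** Put $a=1/(10\sqrt d)$. Apply Lemma 4(ii) to $f(a\,\cdot)$, which has centres $S/a\subset\Omega$ and width $\sigma/a$. Use the polynomials $L_z(a\,\cdot)$ from Lemma 3, with $D=\lceil C_0n\rceil$ and $N=\lceil\sigma^{-4}\rceil$.

Since $\sigma^{-2}\ge nT^\gamma$, we have $D\ln N+\ln(m\Lambda)=o(\sigma^{-2})$. For the rescaled width, therefore,

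$$m\Lambda H\le\exp\{(0.03+o(1))\sigma^{-2}\},\qquad\eta_N\le e^{-N}.$$

As $\|f(a\,\cdot)\|\le a^{-d/2}\|f\|$, we obtain $\sum|c_z|\le e^{0.05/\sigma^2}\|f\|$. If $|x|\ge1/2$, then $|x-z|\ge0.4$ for all $z\in S$, so every node is at most $e^{-0.16/\sigma^2}$ at $x$. ∎

**Proof of Theorem 2.** *Part (i).* By (4), Lemma 5 applies to $\mathcal P_{Cn}$ with $j=O(m)$ and $B=O(m^2)$. Theorem 1(ii) transfers its conclusions to all the spaces $V(S,\sigma)$, because $\|\epsilon\|_T=O_p(1)$ and $T^{-cn}$ is smaller than any power of $1/T$. Thus, with probability tending to one,

$$\|f\|\le2\kappa^{-1/2}\|f\|_T,\qquad|\langle\epsilon,f\rangle_T|\le R_T\|f\|$$

for all $f$ in all these spaces, with a single variable $R_T=O_p((m/T)^{1/2})$.

Let $p$ be the projection of $\mu$ on $\mathcal P_{cn}$. Assumption 1 gives $E\|\mu-p\|_T^2\le A\,\mathcal E_{cn}(\mu)^2$. By Theorem 1(i), each space contains an $f^*$ with $\|f^*-p\|_\infty\le T^{-cn}\|\mu\|$. For $h=\hat\mu_{S,\sigma}-f^*$, the normal equations give

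$$\|h\|_T^2=\langle\mu-f^*+\epsilon,h\rangle_T\le\big(\|\mu-p\|_T+T^{-cn}\|\mu\|+2\kappa^{-1/2}R_T\big)\|h\|_T.$$

The bracket does not depend on $(S,\sigma)$, which proves the upper bound. For the lower bound, apply Theorem 1(ii) to the $L^2(\lambda)$ projection of $\mu$ on $V(S,\sigma)$.

*Part (ii).* We use the bound $\mathcal E_k(\mu)\le Ck^{-s}\|\mu\|_{H^s}$ (Canuto and Quarteroni, 1982). As $s>d/2$, one of the candidates has $m\asymp T^{d/(2s+d)}$, and it is admissible for small $\gamma$. Call its fit $f^*$. By (i), $\|f^*-\mu\|=O_p(T^{-s/(2s+d)})$.

Let $h_m$ be the fit with $m$ nodes minus $f^*$. Let $\langle\cdot,\cdot\rangle_*$ be the part of $\langle\cdot,\cdot\rangle_T$ coming from dates $t>T_1+q$. All the fits are $\mathcal F_{T_1+1}$-measurable. Conditionally on that field,

$$E\|\mu-f^*\|_*^2\le A\|\mu-f^*\|^2,\qquad E\langle\epsilon,h_m\rangle_*^2\le Av^2\|h_m\|^2/T.$$

There are $O(\ln T)$ candidates, so $|\langle\epsilon,h_m\rangle_*|\le O_p((\ln T/T)^{1/2})\|h_m\|$ uniformly in $m$.

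With probability tending to one $|X_{T_1}|\ge\bar m$, by Lemma 5 applied to the constants. Each set of centres can then be enlarged to an admissible set of size $\bar m$. By Theorem 1(ii), every $h_m$ is uniformly within $T^{-2}(\|h_m\|+2\|f^*\|)$ of $\mathcal P_{C\bar m^{1/d}}$. Lemma 5, at sample sizes $T$ and $T_1+q$, gives $\|p\|_*^2\ge\kappa\|p\|^2/4$ on that space, with probability tending to one. Hence $\|h_m\|\le C\|h_m\|_*+O_p(T^{-2})$ uniformly in $m$.

The selected candidate satisfies $\|h_m\|_*^2\le2\langle\mu-f^*+\epsilon,h_m\rangle_*$. Combining these bounds gives $\|h_m\|=O_p(T^{-s/(2s+d)}+(\ln T/T)^{1/2})$, as required. ∎

**Proof of Theorem 3.** Put $V=V(S,\sigma)$ and $W_\pm=\mathcal P_{m-1\pm k}$, with $k$ as in Lemma 7. All stochastic orders below are uniform in $(S,\sigma)$.

By Lemma 5 and Assumption 5, the norms $\|\cdot\|$ and $\|\cdot\|_T$ are equivalent on $\mathcal P_{3m}$ with probability tending to one, and $T^{1/2}|\langle\hat u,p\rangle_T|\le O_p(m^{1/2})\|p\|$ there. By Lemma 7(iii), these bounds extend to $f-p$, for $f\in V$ and $p\in\mathcal P_{3m}$, with an additional error $O_p(T^{1/2}e^{-m})\|f\|$.

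Let $(W_1,W_2)$ be $(V,W_+)$ or $(W_-,V)$. By Lemma 7(i) and (ii), each $f_1\in W_1$ with $\|f_1\|_T=1$ has an $f_2\in W_2$ such that

$$\|f_1-f_2\|_T\le C/m,\qquad T^{1/2}|\langle\hat u,f_1-f_2\rangle_T|=O_p(m^{-1/2}).$$

By (3), $Q(W_1)^{1/2}\le(1+C/m)Q(W_2)^{1/2}+O_p(m^{-1/2})$. Since $Q(W_+)=O_p(m)$, squaring gives

$$Q(W_-)-O_p(1)\le Q(V)\le Q(W_+)+O_p(1).$$

Apply Lemma 6 to $W_-\subset W_+$ with nested bases, obtaining vectors $b_-$ and $b_+$. The difference $|b_+|^2-|b_-|^2$ is nonnegative and has mean $O(k)=o(m^{1/2})$. Both claims follow with $\zeta_T=(|b_-|^2-mv^2)/(v^2\sqrt{2m})$. ∎

**Proof of Theorem 4.** *Part (i).* We construct many sets of centres whose statistics are nearly independent. Fix integers $J,R\ge2$, and let $h=\lfloor T^\tau\rfloor$. For $i=1,\dots,J$ put

$$a_i=R^{J+(d-1)i}h,\qquad b_i=R^{J-i}h,\qquad m=a_ib_i^{d-1}=(R^Jh)^d,\qquad w_i=m^{-a_i/b_i}.$$

Choose $\tau>0$ so small that $Tw_J^{d-1}\ge m^2$ for large $T$ and $m^3\ln T/T\to0$. Let $S_i$ consist of the first $m$ regressors that fall in the tube $[-1,1]\times[-w_i,w_i]^{d-1}$. They are independent and uniform on the tube, and $S_i\subset X_T$ with probability tending to one.

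Let $W(a,b)$ be the polynomials of degree less than $a$ in the first coordinate and less than $b$ in each other coordinate. Drop the index $i$ for the moment. In the next two paragraphs, constants depend only on $d$.

Stretch the tube onto $\Omega$. Since $\dim W(a,b)=m$, any $m-1$ of the points are zeros of some $p\in W(a,b)$ with $\|p\|_\infty=1$, chosen as a function of those points only. By Lemma 1 with $r=da$, the set $\{|p|\le(2edm^2)^{-da}\}$ has measure less than $m^{-2}$. The remaining point is independent of $p$. So, with probability at least $1-1/m$, all $m$ points have Lagrange polynomials in $W(a,b)$ whose absolute coefficients sum to at most $m^{Ca}$. Undoing the stretch multiplies the coefficients by at most $w^{-db}=m^{da}$.

Apply Lemma 4(ii) with $D=da$ and $N$ a large multiple of $a$. As $m^{1/d}\le a\le m$, we have $H\le m^{Ca}$ and $\eta_N\le m^{-N/d}$. Hence $\sum|c_z|\le m^{Ca}\|f\|$ on $V(S,1)$. Now write

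$$\psi(x,z,1)=g(x)g(z)\prod_{l=1}^de^{2x^{(l)}z^{(l)}}.$$

For an integer $L\ge2e$, truncate the first exponential before degree $La$ and the others before degree $Lb$. The errors are at most $Cm^{-La/d}$ and $Cw^{Lb}=Cm^{-La}$. Thus, for some $L=L(d)$, every $f\in V(S_i,1)$ is within $m^{-a_i}\|f\|$ of $gW(La_i,Lb_i)$.

These last spaces are tensor products of nested univariate spaces, so their $L^2(\lambda)$ projections commute. For $i<i'$ their intersection has dimension $La_i(Lb_{i'})^{d-1}\le L^dm/R$. The projections $\Pi_i$ on $V(S_i,1)$ therefore satisfy

$$\operatorname{tr}(\Pi_i\Pi_{i'})/m\le L^d/R+o_p(1).$$

By Theorem 1(ii) and Lemma 5, empirical and population inner products of unit vectors from these spaces differ by $o_p(1)$, uniformly. So the same bound holds for the $T\times T$ least squares projection matrices $\hat\Pi_i$.

Condition on the regressors. The statistics $Z(S_i,1)=(\epsilon'\hat\Pi_i\epsilon-m)/\sqrt{2m}$ have mean zero and covariances $\operatorname{tr}(\hat\Pi_i\hat\Pi_{i'})/m$. Any fixed linear combination of them is a centred Gaussian quadratic form of rank at most $Jm$, with eigenvalues $O(m^{-1/2})$. Its cumulants of order three and above therefore tend to zero. Every limit law of the vector is thus Gaussian, with unit variances and correlations in $[0,L^d/R]$.

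Choose $J$ so that $\Phi(z_0)^J<\delta/2$, where $\Phi$ is the standard normal distribution function. Then choose $R$ so large that each such law gives $(-\infty,z_0]^J$ probability less than $\delta$. This proves (i).

*Part (ii).* Apply Theorem 1 to the earlier stretch. Its event $G_T$ is $\mathcal F_{1-q}$-measurable. On that event $V(S,\sigma)$ has dimension $m$, and Theorem 1(ii) and (4) give $\|f\|_\infty\le Cm\|f\|$ on it. Off that event, replace it by a fixed $m$-dimensional polynomial space with the same property. Lemma 6 now applies. By Theorem 1(i), on $G_T$ the distance from $\Delta_T$ to $V(S,\sigma)$ is at most $\mathcal E_{cn}(\Delta_T)+T^{-cn}\|\Delta_T\|$. Both claims follow. ∎

## References

BARRON, A. R., A. COHEN, W. DAHMEN, AND R. A. DEVORE (2008): "Approximation and Learning by Greedy Algorithms," *Annals of Statistics*, 36, 64–94.

BLAKE, A. P., AND G. KAPETANIOS (2003): "A Radial Basis Function Artificial Neural Network Test for Neglected Nonlinearity," *Econometrics Journal*, 6, 357–373.

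BRUDNYI, YU. A., AND M. I. GANZBURG (1973): "On an Extremal Problem for Polynomials in n Variables," *Mathematics of the USSR–Izvestiya*, 7, 345–356.

CANUTO, C., AND A. QUARTERONI (1982): "Approximation Results for Orthogonal Polynomials in Sobolev Spaces," *Mathematics of Computation*, 38, 67–86.

CHEN, S., C. F. N. COWAN, AND P. M. GRANT (1991): "Orthogonal Least Squares Learning Algorithm for Radial Basis Function Networks," *IEEE Transactions on Neural Networks*, 2, 302–309.

COHEN, A., M. A. DAVENPORT, AND D. LEVIATAN (2013): "On the Stability and Accuracy of Least Squares Approximations," *Foundations of Computational Mathematics*, 13, 819–834.

DRISCOLL, T. A., AND B. FORNBERG (2002): "Interpolation in the Limit of Increasingly Flat Radial Basis Functions," *Computers and Mathematics with Applications*, 43, 413–422.

FAN, J., C. ZHANG, AND J. ZHANG (2001): "Generalized Likelihood Ratio Statistics and Wilks Phenomenon," *Annals of Statistics*, 29, 153–193.

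FLOYD, S., AND M. WARMUTH (1995): "Sample Compression, Learnability, and the Vapnik–Chervonenkis Dimension," *Machine Learning*, 21, 269–304.

GUAY, A., AND E. GUERRE (2006): "A Data-Driven Nonparametric Specification Test for Dynamic Regression Models," *Econometric Theory*, 22, 543–586.

GUERRE, E., AND P. LAVERGNE (2002): "Optimal Minimax Rates for Nonparametric Specification Testing in Regression Models," *Econometric Theory*, 18, 1139–1171.

HALL, P., AND C. C. HEYDE (1980): *Martingale Limit Theory and Its Application*. Academic Press.

HANGELBROEK, T., AND A. RON (2010): "Nonlinear Approximation Using Gaussian Kernels," *Journal of Functional Analysis*, 259, 203–219.

HONG, Y., AND H. WHITE (1995): "Consistent Specification Testing via Nonparametric Series Regression," *Econometrica*, 63, 1133–1159.

KAPETANIOS, G., AND A. P. BLAKE (2007): "Boosting Estimation of RBF Neural Networks for Dependent Data," Working Paper 588, Department of Economics, Queen Mary, University of London.

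KARVONEN, T., AND C. J. OATES (2026): "Why Not to Use the Gaussian Kernel," arXiv:2608.26974.

LIN, H., AND M. REIMHERR (2025): "Misspecified Spectral Algorithms with Fixed-Bandwidth Gaussian Kernels Are Minimax Optimal," arXiv:2501.10870.

ORR, M. J. (1995): "Regularisation in the Selection of Radial Basis Function Centers," *Neural Computation*, 7, 606–623.

RYNKIEWICZ, J. (2010): "Asymptotic Law of Likelihood Ratio for Multilayer Perceptron Models," arXiv:1011.6039.

SANCETTA, A. (2016): "Greedy Algorithms for Prediction," *Bernoulli*, 22, 1227–1277.

SCHABACK, R. (2005): "Multivariate Interpolation by Polynomials and Radial Basis Functions," *Constructive Approximation*, 21, 293–317.

STONE, C. J. (1982): "Optimal Global Rates of Convergence for Nonparametric Regression," *Annals of Statistics*, 10, 1040–1053.

TROPP, J. A. (2011): "Freedman's Inequality for Matrix Martingales," *Electronic Communications in Probability*, 16, 262–270.

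YAROTSKY, D. (2013): "Univariate Interpolation by Exponential Functions and Gaussian RBFs for Generic Sets of Nodes," *Journal of Approximation Theory*, 166, 163–175.

YOMDIN, Y. (2014): "Remez-Type Inequality for Smooth Functions," in *Geometry and Its Applications*. Springer.
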